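# Tensor Decomposition without Incoherence: The Exact Capacity of the Smallest Moment Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

The moment approach to tensor decomposition solves a semidefinite program (SDP) that fills in the moments below the observed order and extrapolates those above it. Tang and Shah proved that the smallest such SDP succeeds when the factors are nearly orthogonal. We ask which of its two tasks needs incoherence, and show that extrapolation needs none up to a sharp number of factors. From the moments of order at most three, the smallest SDP recovers a positive measure on $\mathbb S^{n-1}$ with up to $2n-1$ generic atoms, however close together they are. For $2n$ atoms, recovery by any method fails on an open set. At every odd order $2d+1$ the exact limit is $2\binom{n+d-1}{d}-1$. The dual certificates come from a Clifford algebra of dimension $2^n$, which the SDP never has to form. We also show that, when only the third moments of at most $2n-1$ generic atoms are observed, the smallest SDP returns the decomposition whenever it returns the correct total mass.

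## 1. Introduction

A symmetric decomposition $A=\sum_{p=1}^r\lambda_p\,x^p\otimes x^p\otimes x^p$, with unit vectors $x^p\in\mathbb R^n$ and weights $\lambda_p>0$, exhibits $A$ as the third moment of the measure $\mu^\star=\sum_p\lambda_p\delta_{x^p}$. Tang & Shah (2015) proposed to recover $\mu^\star$ by minimizing total mass. They showed that the smallest SDP in the Lasserre hierarchy does so if the Gram matrix of the factors is close to the identity, which forces $r\le n$. They also noted that the flat extension test cannot extract more than $n+1$ factors from this SDP.

Their SDP produces two sets of unobserved numbers: the second moments and the fourth moments. Suppose the second moments are supplied, as they often are in estimation problems. Is incoherence still needed, and how many atoms can the SDP recover without it?

One might expect an answer in terms of angles, since success of a convex program is a condition given by inequalities. The answer instead depends only on the number of atoms, apart from an algebraic exceptional set.

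We make three contributions. First, we determine this number exactly, in every dimension and at every odd order. For fixed order and large dimension it is twice the range of Prony's method. Second, we show that the atoms can be extracted from the smallest SDP throughout this range. Third, we show that in the original problem a correct optimal value forces correct second moments. For generic supports of fewer than $2n$ atoms, the only job left for incoherence is therefore to make the optimal value correct.

## 2. Connections to Prior Art

On the circle, a classical theorem of Carathéodory says that trigonometric moments of order at most $m$ determine any positive measure with at most $m$ atoms. In higher dimensions, recovery without separation rests on flat extensions and Prony's method (Curto & Fialkow, 1996; Kunis et al., 2016; García et al., 2018). The dual certificates in this line of work are sums of squares of polynomials of half the observed degree. From moments of order $2d+1$ on the sphere, these methods and simultaneous diagonalization handle at most $\binom{n+d-1}{d}+\binom{n+d-2}{d-1}$ generic atoms, which is $n+1$ at order three. Our certificates use squares of one degree more, whose leading terms cancel on the sphere.

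Moments of order at most three form a tensor of dimension $n+1$. Kruskal (1977) gives uniqueness for $r\le(3n+1)/2$, among decompositions with at most $r$ terms and without an algorithm. For generic $n\times n\times n$ tensors, Koiran (2024) gave an algorithm for $r\le 4n/3$, and Kothari et al. (2024) reached $(2-\epsilon)n$ in time polynomial in $n2^{1/\epsilon}$. These algorithms assume neither positivity nor the sphere constraint, so our theorem does not contain them. With those assumptions we reach $2n-1$ using one SDP of polynomial size, and we obtain uniqueness among all positive measures.

For uniformly random factors, sum-of-squares methods reach rank $n^{3/2}$ up to logarithms (Ma et al., 2016; Kivva & Potechin, 2020). Such factors are incoherent. Theorem 2 shows that uniqueness among positive measures cannot hold for generic factors in that range.

Our construction is a positive version of the vector bundle flattenings of Landsberg & Ottaviani (2013), applied to the spinor bundle of a quadric (Ottaviani, 1988). For cubics on $\mathbb S^2$ it gives the partial transpose certificates used by Hildebrand (2021) to describe nonnegative cubics. The induction adapts the differential Horace method of Alexander & Hirschowitz (1995). The extraction step combines linear extension of a moment matrix (see Shi et al., 2025) with the eigenvalue method of Henrion & Lasserre (2005). The number $2\binom{n+d-1}{d}$ is familiar as the lower bound for spherical designs and for cubature of centrally symmetric measures (Delsarte et al., 1977; Möller, 1979).

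## 3. Model and Algorithm

### 3.1. Model for measure recovery

Let $n\ge2$. Write $H_j$ for the real forms of degree $j$ in $n$ variables, and $P_j$ for the functions on $\mathbb S^{n-1}$ given by polynomials of degree at most $j$. The unknown measure is

$$\mu^\star=\sum_{p=1}^r\lambda_p\delta_{x^p},\qquad \lambda_p>0,\qquad X=(x^1,\dots,x^r)\in(\mathbb S^{n-1})^r,$$

and we put $\ell^\star(f)=\int f\,d\mu^\star$. We observe $\ell^\star$ on $P_{2d+1}$. Since $\|x\|^2=1$, this amounts to observing the two moment tensors of orders $2d$ and $2d+1$. Set

$$R(n,d)=2\dim H_d=2\binom{n+d-1}{d}.$$

A property holds *generically* on a product of spheres of positive dimension if it holds outside the zero set of a polynomial that does not vanish identically there. Such a product is a connected analytic manifold. Hence the exceptional set is nowhere dense and has measure zero, and finitely many generic properties hold together generically.

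### 3.2. Moment relaxation

Call a linear functional $\ell$ on $P_{2d+2}$ *positive* if $\ell(f^2)\ge0$ for all $f\in P_{d+1}$. This is one semidefinite constraint of size $\dim P_{d+1}$. By the Cauchy–Schwarz inequality, a positive $\ell$ satisfies

$$\ell(g^2)=0\ \Longrightarrow\ \ell(gf)=0\qquad(f,g\in P_{d+1}).\tag{1}$$

The smallest relaxation for our data is the feasibility problem

$$\text{find a positive }\ell\quad\text{such that }\ell=\ell^\star\text{ on }P_{2d+1}.\tag{2}$$

If only the tensor of order $2d+1$ is observed, it is

$$\text{minimize }\ell(1)\text{ over positive }\ell\quad\text{such that }\ell=\ell^\star\text{ on }H_{2d+1}.\tag{3}$$

For $d=1$, problem (3) is the SDP of Tang and Shah, with optimal value $\|A\|_{2,*}$. Restricting it to measures gives the nuclear norm $\|A\|_*$.

## 4. Main Results

Recovery is certified by the following proposition. All proofs omitted from this section are in the supplementary material.

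**Proposition 1.** *Suppose that $g_1,\dots,g_s\in P_{d+1}$ vanish on $X$ and satisfy*

$$\sum_i g_i^2\in P_{2d+1},\tag{4}$$

$$P_{2d+2}=P_{2d+1}+\sum_i g_iP_{d+1}.\tag{5}$$

*Then the following hold for all positive weights.*

1. *No other nonnegative Borel measure on the sphere agrees with $\mu^\star$ on $P_{2d+1}$.*
2. *The only feasible point of (2) is $\ell^\star$.*
3. *If evaluation on $X$ maps $P_{d+1}$ onto $\mathbb R^r$, then the atoms and weights can be computed from this point by linear systems and one simultaneous diagonalization.*

For example, let $d=1$ and let $X$ be affinely independent. Complete $X$ to $n+1$ affinely independent points of the sphere, with barycentric coordinates $z_p$, and take $g_{ip}=(x_i-x_i^p)z_p$. Their squares add up to the cubic $2\sum_p(1-\langle x,x^p\rangle)z_p^2$, and their leading forms span $H_2$. So Proposition 1 applies to every such support. The main theorem doubles this range.

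**Theorem 1.** *Let $n\ge2$, $d\ge0$ and $r<R(n,d)$. A generic $X\in(\mathbb S^{n-1})^r$ satisfies all the hypotheses of Proposition 1. Thus, for all positive weights, the moments of order at most $2d+1$ determine $\mu^\star$, and the smallest SDP recovers it. At order three this holds for all $r\le 2n-1$.*

The theorem applies to almost every configuration inside an arbitrarily small cap. Some exceptional set is unavoidable: at order three, the uniform measure on a square in a great circle cannot be distinguished from its rotations in that circle.

The idea of the proof is short. In the Clifford algebra a unit vector satisfies $x^2=1$, so $(1+x)/2$ acts as an orthogonal projection of half rank. For a Clifford-valued form $\psi$ of degree $d$,

$$\|(1+x)\psi(x)\|^2=2\langle\psi(x),(1+x)\psi(x)\rangle\qquad(x\in\mathbb S^{n-1}).\tag{6}$$

The left side is a sum of squares, and the right side has degree $2d+1$. Vanishing at an atom is a *linear* condition on $\psi$, and it uses only half as many equations as $\psi(x^p)=0$. This gives (4) and explains the factor two. The main work is to prove (5) all the way up to $r=R(n,d)-1$.

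No method can improve the bound by a single atom.

**Theorem 2.** *Let $r\ge R(n,d)$. There is a nonempty open set of supports in $(\mathbb S^{n-1})^r$ on which, for all positive weights, another nonnegative measure agrees with $\mu^\star$ on $P_{2d+1}$.*

We now return to the problem in which only $A=\sum_p\lambda_p(x^p)^{\otimes3}$ is observed.

**Theorem 3.** *Let $X$ be any finite support.*

1. *If $\|A\|_*=\sum_p\lambda_p$, then every measure of least mass representing $A$ agrees with $\mu^\star$ on $P_3$.*
2. *If $\|A\|_{2,*}=\sum_p\lambda_p$, then every solution of (3) with $d=1$ agrees with $\ell^\star$ on $P_3$.*

*Consequently, if $X$ is affinely independent, or generic with $r\le2n-1$, then either program has the true decomposition as its unique solution as soon as its optimal value is $\sum_p\lambda_p$.*

Proposition 1 of Tang & Shah (2015) derives uniqueness and extraction from a strict inequality for the dual polynomial, a rank condition on its Gram matrix, and linear independence of the factors. Theorem 3 removes the first two conditions and, for generic supports, replaces the third by $r\le2n-1$.

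## 5. Extensions

### 5.1. Coherent factors from a single tensor

For some highly coherent factors the optimal value is automatically correct.

**Corollary 1.** *Let $n\ge3$ and $d\ge1$. Let $\Sigma=\{x\in\mathbb S^{n-1}:\langle u,x\rangle=c\}$, where $\|u\|=1$ and $1/2<c<1$. For $r<R(n-1,d)$, generic $X\in\Sigma^r$ and all positive weights, $\ell^\star$ is the unique solution of (3), and $\mu^\star$ can be extracted from it. For $r\ge R(n-1,d)$, uniqueness fails on a nonempty open subset of $\Sigma^r$.*

The program is not told $u$ or $c$. At order three, the unmodified SDP of Tang and Shah thus recovers $2n-3$ factors whose pairwise inner products may all be arbitrarily close to one.

### 5.2. Cubature without symmetry

Identity (6) also removes central symmetry from the classical bound on the number of nodes.

**Corollary 2.** *Let $\nu$ be a finite nonnegative measure on $\mathbb S^{n-1}$ such that no nonzero element of $P_{2d+1}$ vanishes on its support. Every cubature formula for $\nu$ that is exact on $P_{2d+1}$, with nodes on the sphere and real weights, has at least $R(n,d)$ nodes.*

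This applies, for instance, to surface measure on any cap.

## 6. Conclusions

Once the lower moments are known, positivity alone lets the smallest SDP recover a generic measure with fewer than $2\binom{n+d-1}{d}$ atoms. At that number, generic identifiability among positive measures ends. Higher levels of the hierarchy therefore cannot improve the generic guarantee.

Our results concern exact data and exact solutions of the SDP. We have not bounded the sensitivity to noise, which must grow as atoms approach each other. We also do not know whether Kruskal's condition suffices for recovery by (2).

# Supplementary Material

## S.1. Proof of Proposition 1

Multiplying (5) repeatedly by $P_1$ gives

$$P_j=P_{j-1}+\sum_i g_iP_{j-d-1}\qquad(j\ge2d+2).\tag{7}$$

1\. Let $\mu$ agree with $\mu^\star$ on $P_{2d+1}$. By (4), $\int\sum_i g_i^2\,d\mu=0$, so every $g_i$ vanishes $\mu$-almost everywhere. Induction on $j$ in (7) shows that the two measures agree on all polynomials. They are equal by the Stone–Weierstrass theorem.

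2\. Let $\ell$ be feasible. By (4) and positivity, $\ell(g_i^2)=0$ for each $i$. By (1), $\ell$ vanishes on $g_iP_{d+1}$, as does $\ell^\star$. Now (5) gives $\ell=\ell^\star$.

3\. The kernel $N=\{f\in P_{d+1}:\ell^\star(f^2)=0\}$ of the recovered moment matrix consists of the functions vanishing on $X$, so it contains every $g_i$. The measure $\mu^\star$ annihilates $NP_{d+2}$. By (7), these linear equations determine its moments of order $2d+3$.

By hypothesis, $P_{d+1}/N$ with the inner product $\ell^\star(fg)$ is $L^2(\mu^\star)$. The bilinear forms $\int x_ifg\,d\mu^\star$ are now known, and they represent multiplication by $x_1,\dots,x_n$ on this space. The joint eigenvalues of these commuting operators are the atoms. The weights then solve a linear system of full column rank. ∎

## S.2. Dual Certificate: the Clifford Construction

Let $\mathcal C$ be the real algebra generated by $e_1,\dots,e_n$ with $e_ie_j+e_je_i=2\delta_{ij}$. Declare its basis of $2^n$ increasing products of generators orthonormal. Identify $x\in\mathbb R^n$ with $\sum_i x_ie_i$.

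Left multiplication by $e_i$ is a signed permutation with zero diagonal and square one, so it is symmetric and traceless. For a unit vector $x$ we have $x^2=1$. Hence left multiplication by $(1+x)/2$ is an orthogonal projection of rank $2^{n-1}$, which proves (6).

Let $\mathcal M_d=H_d\otimes\mathcal C$, of dimension $2^{n-1}R(n,d)$. For a tuple $X$, consider the map

$$\mathcal M_d\longrightarrow\bigoplus_{p=1}^r(1+x^p)\mathcal C,\qquad \psi\longmapsto\big((1+x^p)\psi(x^p)\big)_p.\tag{8}$$

Denote its kernel by $K_d(X)$. This kernel is stable under right multiplication by $\mathcal C$. Let $\mathcal A=\mathbb R[x]/(\|x\|^2)$, graded by degree. We use three terms.

- $X$ is *independent in degree $d$* if (8) is onto, that is, if $\dim K_d(X)=2^{n-1}(R(n,d)-r)$.
- A subspace $K\subset\mathcal M_d$ is *generating* if the forms $\langle\phi,x\psi\rangle$, with $\phi\in\mathcal M_{d+1}$ and $\psi\in K$, span $\mathcal A_{2d+2}$.
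- $X$ is *good in degree $d$* if it is independent and $K_d(X)$ is generating.

If $K$ is generating and $j\ge d+1$, then the forms $\langle\phi,x\psi\rangle$ with $\phi\in\mathcal M_j$ span $\mathcal A_{j+d+1}$. Independence and goodness pass to subtuples.

**Lemma 1.** *A good tuple satisfies all the hypotheses of Proposition 1.*

*Proof.* Take as the $g_i$ the coordinates of $(1+x)\psi$, with $\psi$ running through a basis of $K_d(X)$. They vanish on $X$, and (6) gives (4).

Any $f\in H_{2d+2}$ can be written as $\sum_t\langle\phi_t,x\psi_t\rangle+\|x\|^2f'$, with $\phi_t\in\mathcal M_{d+1}$, $\psi_t\in K_d(X)$ and $f'\in H_{2d}$. On the sphere, $f-\sum_t\langle\phi_t,(1+x)\psi_t\rangle$ then lies in $P_{2d+1}$. This gives (5).

Finally, since (8) is onto, for each $p$ some coordinate of some $(1+x)\psi$ is nonzero at $x^p$ and zero at the other atoms. ∎

We will pass from one tuple to generic tuples as follows. Suppose a matrix depending rationally on the points has, at one tuple, the largest rank it can have. Then it has that rank wherever a suitable minor is nonzero, and Cramer's rule gives a rational basis of its kernel there. Applying this first to (8), and then to maps defined on its kernel, gives the following principle.

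> **(G)** If an independent tuple satisfies finitely many successive maximal rank conditions on $K_d(X)$, then a generic tuple is independent and satisfies them too.

The principle remains valid when specified points are confined to an equator of positive dimension, and when the conditions involve an auxiliary point.

By Lemma 1 and (G), Theorem 1 follows from the next statement.

**Theorem 4.** *For all $n\ge2$ and $d\ge0$ there is a tuple of $R(n,d)-1$ points that is good in degree $d$.*

## S.3. Dual Certificate: the Antipodal Case

Since $\psi(-y)=\pm\psi(y)$, the conditions in (8) at the two points $\pm y$ together say exactly that $\psi(y)=0$.

Choose $\dim H_d$ points whose evaluations form a basis of $H_d^*$, and add their antipodes. The resulting $R(n,d)$ points have $K_d=0$, so they are independent. Hence **a generic tuple of at most $R(n,d)$ points is independent**.

We next prove the two base cases of Theorem 4. For a unit vector $w$ we have $(1+w)(1-w)=0$. Also $\langle e_i,x(1-w)\rangle=x_i$, because $xw$ involves only products of an even number of generators.

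*The case $d=0$.* Take $X=(w)$. It is independent, and $1-w\in K_0(X)$ supplies the forms $x_1,\dots,x_n$. Thus $K_0(X)$ is generating.

*The case $n=2$.* Here $R(2,d)=2d+2$. Choose pairwise nonparallel unit vectors $y^1,\dots,y^d,w$. The tuple $X=(\pm y^1,\dots,\pm y^d,w)$ is independent by the preceding argument. Let $L$ be a product of $d$ nonzero real linear forms, one vanishing at each $y^j$. Then $L(1-w)\in K_d(X)$ supplies the form $Lx_1$.

For $j\ge1$, evaluation at $(1,\mathrm i)$ identifies $\mathcal A_j$ with $\mathbb C$, compatibly with products. Since $L(1,\mathrm i)\ne0$, we get $Lx_1\mathcal A_{d+1}=\mathcal A_{2d+2}$.

## S.4. Dual Certificate: the Generic Case

We prove Theorem 4 by induction on $n+d$. Let $n\ge3$ and $d\ge1$. By induction and (G), generic tuples of the stated size are good for $(n,d-1)$, $(n-1,d)$ and $(n-1,d-1)$.

Let $E$ be the equator $\{x_n=0\}$ of the sphere. A bar marks objects in dimension $n-1$, so that $\bar{\mathcal M}_j\subset\mathcal M_j$ and $\bar{\mathcal A}=\mathcal A/x_n\mathcal A$. Put $R_j=R(n,j)$, $\bar R_j=R(n-1,j)$ and $R_{-1}=0$. Then $R_j=R_{j-1}+\bar R_j$.

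The decomposition $\mathcal C=\bar{\mathcal C}\oplus\bar{\mathcal C}e_n$ is orthogonal, and both summands are stable under left multiplication by $\bar{\mathcal C}$. Let $\rho\psi$ be the $\bar{\mathcal C}$-component of $\psi|_{x_n=0}$. We use three immediate facts.

- For $y\in E$, the $\bar{\mathcal C}$-component of $(1+y)\psi(y)$ is $(1+y)(\rho\psi)(y)$.
- For $\phi\in\bar{\mathcal M}_j$, the image of $\langle\phi,x\psi\rangle$ in $\bar{\mathcal A}$ is $\langle\phi,\bar x\,\rho\psi\rangle$.
- We have $\psi|_{x_n=0}=\rho\psi+\rho(\psi e_n)e_n$.

**Step 1: restriction to the equator in degree $d-1$.** We claim that for generic $X'\in(\mathbb S^{n-1})^{R_{d-1}-1}$ and $z\in E$, the space $K'=K_{d-1}(X')$ has the following properties.

- **(a)** The map $\psi\mapsto(1+z)(\rho\psi)(z)$ sends $K'$ onto $(1+z)\bar{\mathcal C}$.
- **(b)** If $K'_z$ is the kernel of this map, then $\rho K'_z\subset\bar{\mathcal M}_{d-1}$ is generating.

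By (G) it is enough to find one independent example. We look among the tuples

$$X'=(Y',W),\qquad Y'\in E^{\bar R_{d-1}-2},\qquad W\in(\mathbb S^{n-1})^{R_{d-2}+1}.\tag{9}$$

We first exhibit an independent tuple of the form (9) for which $\rho$ is injective on $K'$. Choose $\dim\bar H_{d-1}-1$ points of $E$ with linearly independent evaluations on $\bar H_{d-1}$. Choose $\dim H_{d-2}$ points off $E$ whose evaluations form a basis of $H_{d-2}^*$, where $H_{-1}=0$.

These are $\dim H_{d-1}-1$ points in all, so some nonzero $L\in H_{d-1}$ vanishes on them. No such form is divisible by $x_n$, by the choice of the points off $E$. By the choice of the points on $E$, it follows that $L$ is unique up to a scalar.

Let $X'$ consist of these points, their antipodes, and a point $w$ with $w_nL(w)\ne0$. It has the form (9), and

$$K'=\{Lc:\ c\in\mathcal C,\ (1+w)c=0\}.$$

This space has dimension $2^{n-1}$, so $X'$ is independent. If $Lc\in K'$ and $\rho(Lc)=0$, then $c\in\bar{\mathcal C}e_n$. The $\bar{\mathcal C}$-component of $(1+w)c=0$ then reads $w_ne_nc=0$, so $c=0$.

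By (G) and the case $(n-1,d-1)$, we may now choose $(Y',W,z)$ so that $X'$ is independent, $\rho$ is injective on $K'$, and $(Y',z)$ is good on $E$ in degree $d-1$. Then $\rho K'\subset\bar K_{d-1}(Y')$. Both spaces have dimension $2^{n-1}$, so they are equal. Independence of $(Y',z)$ gives (a). Moreover $\rho K'_z=\bar K_{d-1}(Y',z)$, which gives (b).

**Step 2: moving one point off the equator.** Choose generic

$$X'\in(\mathbb S^{n-1})^{R_{d-1}-1},\qquad Y\in E^{\bar R_d-1},\qquad z\in E.$$

Then (a) and (b) hold, and $X'$ avoids $E$ and is good in degree $d-1$. On $E$, the tuple $Y$ is good in degree $d$, and $(Y,z)$ is independent in degree $d$. In particular $\bar K_d(Y,z)=0$.

Put $z_\epsilon=\sqrt{1-\epsilon^2}\,z+\epsilon e_n$ and $X_\epsilon=(X',Y,z_\epsilon)$. This tuple has $R_d-1$ points. We will show that it is good for small $\epsilon\ne0$.

If $\psi\in K_d(X_0)$, then $\rho\psi$ and $\rho(\psi e_n)$ lie in $\bar K_d(Y,z)=0$, so $x_n$ divides $\psi$. Since $X'$ avoids $E$, we obtain $K_d(X_0)=x_nK'$, of dimension $2^{n-1}$. Hence $X_0$ is independent, and so is $X_\epsilon$ for small $\epsilon$.

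For $\psi\in K'$, let $T_\epsilon\psi\in\mathcal M_d$ be the solution $\chi$ of least norm to

$$(1+y)\chi(y)=0\quad(y\in X'\cup Y),\qquad (1+z_\epsilon)\chi(z_\epsilon)=(1+z_\epsilon)\psi(z_\epsilon).$$

The system is solvable by independence. Its matrix has constant rank near $\epsilon=0$, so the linear map $T_\epsilon$ is continuous in $\epsilon$. By construction,

$$x_n\psi-\epsilon T_\epsilon\psi\in K_d(X_\epsilon).\tag{10}$$

The form $\rho T_0\psi$ lies in $\bar K_d(Y)$ and satisfies $(1+z)(\rho T_0\psi)(z)=(1+z)(\rho\psi)(z)$. The map $\eta\mapsto(1+z)\eta(z)$ is an isomorphism from $\bar K_d(Y)$ onto $(1+z)\bar{\mathcal C}$, because $(Y,z)$ is independent and $\bar K_d(Y,z)=0$. Together with (a), this gives

$$\rho T_0K'=\bar K_d(Y),\qquad \rho T_0K'_z=0.\tag{11}$$

**Step 3: generation.** On $V=\mathcal M_{d+1}\otimes K'$ define linear maps

$$\alpha(\phi\otimes\psi)=\langle\phi,x\psi\rangle\in\mathcal A_{2d+1},\qquad \beta_\epsilon(\phi\otimes\psi)=\langle\phi,xT_\epsilon\psi\rangle\in\mathcal A_{2d+2}.$$

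Write $\bar\alpha$ and $\bar\beta_0$ for their reductions modulo $x_n$. By (10), it suffices to prove that $x_n\alpha-\epsilon\beta_\epsilon$ is onto. The map $\alpha$ is onto because $K'$ is generating.

We claim that $\bar\beta_0$ maps $\ker\alpha$ onto $\bar{\mathcal A}_{2d+2}$. Fix $f\in\bar{\mathcal A}_{2d+2}$.

1. By (11) and goodness of $Y$, there is $v_1\in\bar{\mathcal M}_{d+1}\otimes K'$ with $\bar\beta_0(v_1)=f$.
2. By (b), there is $v_2\in\bar{\mathcal M}_{d+1}\otimes K'_z$ with $\bar\alpha(v_2)=\bar\alpha(v_1)$. By (11), $\bar\beta_0(v_2)=0$.
3. Thus $\alpha(v_1-v_2)=x_nh$ for some $h\in\mathcal A_{2d}$. Since $K'$ is generating, there is $v_3\in(x_n\mathcal M_d)\otimes K'$ with $\alpha(v_3)=x_nh$. The factor $x_n$ gives $\bar\beta_0(v_3)=0$.

The element $v_1-v_2-v_3$ lies in $\ker\alpha$ and is sent to $f$. This proves the claim.

Finally, consider the map

$$V\oplus\ker\alpha\to\mathcal A_{2d+2},\qquad(v,v')\mapsto x_n\alpha(v)-\epsilon\beta_\epsilon(v)+\beta_\epsilon(v').$$

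At $\epsilon=0$ its image contains $x_n\mathcal A_{2d+1}$ and, by the claim, surjects onto the quotient by this subspace. So the map is onto at $\epsilon=0$, and hence for small $\epsilon$. For $\epsilon\ne0$ its value equals $(x_n\alpha-\epsilon\beta_\epsilon)(v-v'/\epsilon)$. Therefore $x_n\alpha-\epsilon\beta_\epsilon$ is onto and $X_\epsilon$ is good. This proves Theorems 4 and 1. ∎

## S.5. Proof of Theorem 2

We use the principal lattice of interpolation theory (Chung & Yao, 1977),

$$\Lambda_{s,d}=\{a\in\mathbb Z_{\ge0}^s:\ a_1+\dots+a_s\le d\}.$$

*A nonnegative polynomial $f$ on $\mathbb R^s$ of degree at most $2d$ that vanishes on $\Lambda_{s,d}$ is zero.* This is clear if $s=0$ or $d=0$. Otherwise, induction on $s$ shows that $f$ vanishes on the hyperplane $t_1=0$. Nonnegativity gives $f=t_1^2h$, where $h$ is nonnegative of degree at most $2d-2$. Since $h$ vanishes on a translate of $\Lambda_{s,d-1}$, induction on $d$ gives $h=0$.

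Take the $R(n,d)$ points $\pm(a,1)/\|(a,1)\|$ with $a\in\Lambda_{n-1,d}$, and add further points to reach $r$. Suppose a nonnegative $f\in P_{2d+1}$ vanishes on them. Its even part is a nonnegative form of degree $2d$ vanishing on the lattice, so it is zero. Then $f$ is odd and nonnegative, so $f=0$.

Let $\omega$ be the uniform measure, and let $F=\{f\in P_{2d+1}:f\ge0,\ \int f\,d\omega=1\}$. This set is compact. The continuous function $X\mapsto\min_{f\in F}\sum_pf(x^p)$ is positive at the tuple just constructed, and hence on an open set.

For $X$ in that set and any positive weights, $t=\min_F\ell^\star$ is positive. The functional $f\mapsto\ell^\star(f)-t\int f\,d\omega$ is nonnegative on the nonnegative elements of $P_{2d+1}$. Since $1\in P_{2d+1}$, the Riesz extension and representation theorems give a nonnegative measure $\nu$ that represents it. The measure $t\omega+\nu$ agrees with $\mu^\star$ on $P_{2d+1}$ and is not finitely supported. ∎

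## S.6. Proof of Theorem 3

In both parts, the total mass is the optimal value, and the first moments are fixed by $x_i=x_i\|x\|^2$. Only the second moments need an argument.

1\. By duality of the nuclear and spectral norms, there is a cubic form $q\le1$ on the sphere with $\ell^\star(q)=\|A\|_*$. Every measure $\mu$ of least mass is supported on $\{q=1\}$. There the Lagrange condition and Euler's identity give $\nabla q=3x$. Hence $\int x_ix_j\,d\mu=\frac13\int x_j\partial_iq\,d\mu$, which is determined by $A$.

2\. Problem (3) is strictly feasible, since adding the uniform measure to $\mu^\star$ does not change its odd moments. Its dual optimum is therefore attained with no gap. So there are a cubic form $q$, quadratic forms $a_i$ and linear forms $b_i$ with

$$1-q=\sum_i(a_i+b_i)^2\ \text{ on the sphere},\qquad \ell^\star(q)=\|A\|_{2,*}=\ell^\star(1).$$

In particular $q=1$ and $a_i+b_i=0$ on $X$. Put $B=\sum_ib_i^2$. Separating even and odd parts gives the identities of forms

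$$\|x\|^4=\sum_ia_i^2+\|x\|^2B,\qquad q=-2\sum_ia_ib_i.$$

For a quadratic form $S$, apply the derivation $D=\frac12\langle\nabla S,\nabla\rangle$ to both identities. It preserves degrees and sends $\|x\|^2$ to $2S$. On the sphere we obtain

$$4S-2SB-Dq=2\sum_i(a_i+b_i)(Da_i+Db_i).\tag{12}$$

Taking $S=\|x\|^2$, for which $Dq=3q$, shows that $B=1/2$ on $X$.

Let $\ell$ be optimal and put $\Delta=\ell-\ell^\star$. Then $\Delta$ vanishes on constants and on cubic forms. Since $\ell(1-q)=0$, property (1) shows that $\Delta$ also vanishes on each $(a_i+b_i)P_2$. Applying $\Delta$ to (12) gives

$$\Delta(SB)=2\Delta(S)\qquad(S\in H_2).\tag{13}$$

Next, $\Delta(B)=\sum_i\Delta\big((a_i+b_i)b_i-a_ib_i\big)=0$. By (13), $\Delta(B^2)=0$ as well. Therefore $\ell((B-\frac12)^2)=\ell^\star((B-\frac12)^2)=0$, and (1) gives $\Delta(SB)=\frac12\Delta(S)$. Comparison with (13) yields $\Delta(S)=0$.

The final assertion follows from Proposition 1, the example after it, and Theorem 1. ∎

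## S.7. Proofs of the Corollaries

*Corollary 1.* Put $g=\langle u,x\rangle/c$ and $q=(3g-g^3)/2$. On the sphere $q$ agrees with a form of degree $2d+1$, so every feasible $\ell$ in (3) has $\ell(q)=\ell^\star(q)=\ell^\star(1)$. Moreover,

$$1-q=\frac12(g-1)^2\Big(2-\frac1c+\frac{\|x+u\|^2}{2c}\Big).$$

Since $2-1/c>0$, the functional $\ell^\star$ is optimal, and every optimal $\ell$ has $\ell((g-1)^2)=0$.

If $h\in P_d$ and $\ell(h^2)=0$, then $\sum_i\ell(x_i^2h^2)=0$, so each term is zero. Iterating this from $h=g-1$ and using (1), we find that $\ell$ annihilates $(g-1)P_{2d+1}$.

These are exactly the elements of $P_{2d+2}$ that vanish on $\Sigma$. Indeed, the restriction of such a polynomial to the hyperplane $g=1$ is divisible by the equation of $\Sigma$ in that hyperplane. So $\ell$ descends to a positive functional on $\Sigma$, which is a sphere in dimension $n-1$.

Multiplication by powers of $g$ turns any polynomial of degree at most $2d+1$ into a form of degree $2d+1$ with the same values on $\Sigma$. Thus $\ell$ is feasible for (2) on $\Sigma$, and Theorem 1 gives $\ell=\ell^\star$.

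The certificate on $\Sigma$, together with a basis of $(g-1)P_d$, satisfies (5) on $\mathbb S^{n-1}$. The extraction in Section S.1 uses only (5) and interpolation on $X$, so it applies unchanged. The last assertion is Theorem 2 on $\Sigma$. ∎

*Corollary 2.* If the tuple $X$ of nodes has fewer than $R(n,d)$ points, counting dimensions in (8) gives a nonzero $\psi\in K_d(X)$. By (6), $f=\|(1+x)\psi\|^2$ is a nonnegative element of $P_{2d+1}$ that vanishes at the nodes. It is nonzero, since its even part is $2\|\psi\|^2$. Exactness of the formula gives $\int f\,d\nu=0$, so $f$ vanishes on the support of $\nu$. This contradicts the hypothesis. ∎
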